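\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\hd}{\widehat{\bd}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\dev}{dev}

\begin{document}

\title[Minimax estimation in sparse GLARMA models]{Minimax estimation and support recovery in high-dimensional sparse GLARMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study likelihood estimation in Poisson GLARMA models of any finite order, with $n$ observations, $p$ covariates and $s$ non null regression coefficients, where $p$ may be much larger than $n$. We first prove that the penalized maximum likelihood estimator recovers the moving average coefficients and the linear predictor with a squared error of order $s\log(e\max(n,p+1)/s)/n$, with exponential deviations. Only a bound on the linear predictor and on the moving average coefficients is assumed: the design is arbitrary and there is no contraction, stationarity or moment condition. The rate is minimax when $p\geq n$, and the resulting condition for consistency is sharp for all $p$. We then derive a support recovery guarantee. Finally, we show that an explicit correction estimates the moving average coefficients at rate $\sqrt n$, with a Gaussian limit, when $s\log(n+p)=o(\sqrt n)$.
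\end{abstract}

\maketitle

\section{Introduction}

Series of counts, such as hospital admissions or gene expression levels, are often recorded together with many potential explanatory variables, few of which matter. The relevant variables and the serial dependence must then be estimated together.

In the observation-driven models of \citet{cox}, the conditional mean is a function of past observations, so that the likelihood is explicit. We consider the Generalized Linear Autoregressive Moving Average (GLARMA) model of \citet{dds03,dds05}, in the form used by \citet{glos}. With $\cF_t=\sigma(Y_u,u\leq t)$ and $\mathcal P(\mu)$ the Poisson distribution of mean $\mu$,
\begin{equation}\label{eq:model}
Y_t\,|\,\cF_{t-1}\sim\mathcal P\big(e^{W_t^\star}\big),\qquad
W_t^\star=\bb^{\star\prime}x_t+\sum_{j=1}^q\gamma_j^\star E_{t-j}^\star,\qquad
E_t^\star=Y_te^{-W_t^\star}-1,
\end{equation}
and $E_t^\star=0$ for $t\leq0$. The order $q\geq1$ is finite and the covariates $x_t=(1,x_{t,1},\dots,x_{t,p})'$ are deterministic.

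For $q=1$ and $p=0$, \citet{dds03,dds05} proved ergodicity and studied the large sample behavior of the maximum likelihood estimator. \citet{glos} designed a variable selection method for sparse $\bb^\star$. Their Theorem~1, which is unchanged in \citet{glosb}, states that $\gamma_1^\star$ is consistently estimated when $q=1$, there is no covariate, the intercept is known and the process is stationary. It gives no rate, and the sparse model itself is left open.

General results on observation-driven models are due to \citet{ddm}, \citet{dl}, \citet{sdr} and \citet{all}. They concern a fixed number of parameters and rest on contraction conditions, whereas the map $w\mapsto ye^{-w}$ in \eqref{eq:model} is not even Lipschitz. In high dimension, \citet{ag} obtained minimax rates for penalized likelihood in generalized linear models with independent observations. \citet{hrw} analyzed the Lasso in Poisson autoregressions whose log-mean is linear in the previous observation, with nonpositive coefficients. In both cases the log-likelihood is concave and the observations have light tails. In \eqref{eq:model} the log-likelihood need not be concave, and $Y_t$ may have no finite moment of positive order.

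Our aim is to establish consistency, with the optimal rate, in the full sparse model. All the coefficients are unknown, $q$ is arbitrary, and $p$ may grow almost exponentially with $n$. To our knowledge, no consistency result for GLARMA models with a growing number of covariates was previously available.

Section~\ref{sec:inference} defines the estimators and states the results. Section~\ref{sec:examples} gives two examples which show how irregular the model can be. The proofs are in Section~\ref{sec:proofs}.

\section{Statistical inference}\label{sec:inference}

\subsection{Likelihood and parameter set}

For $\bd=(\bb,\bg)\in\mathbb R^{p+1}\times\mathbb R^q$, let $W_t(\bd)$ and $E_t(\bd)$ be given by the recursion in \eqref{eq:model} with $\bd$ in place of $\bd^\star=(\bb^\star,\bg^\star)$. Up to a constant, the log-likelihood is
\[
L(\bd)=\sum_{t=1}^n\big(Y_tW_t(\bd)-e^{W_t(\bd)}\big).
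\]
Fix any $B\geq1$. Define the seminorm $|\bd|=\max(\max_{t\leq n}|\bb'x_t|,\|\bg\|_1)$, the support $S(\bd)=\{i\geq1:\beta_i\neq0\}$ and the size $k(\bd)=1+\#S(\bd)$, which always counts the intercept. For $1\leq k\leq p+1$, put
\[
\cD=\{\bd:|\bd|\leq B\},\qquad \cD_k=\{\bd\in\cD:k(\bd)\leq k\},\qquad H(k)=k\log\frac{eN}{k},
\]
where $N=\max(n,p+1)$. The function $H$ is nondecreasing and $H(k)\geq k$. We assume throughout that $\bd^\star\in\cD$. Errors are measured by
\[
d^2(\bd)=\|\bg-\bg^\star\|_2^2+\frac1n\sum_{t=1}^n\big((\bb-\bb^\star)'x_t\big)^2 .
\]
The letters $c$ and $C$ denote positive constants which depend only on $B$ and $q$ and may change from line to line.

\subsection{A two-stage estimator}

\subsubsection{Variable selection}

Let $\Theta$ be any subset of $\cD$ containing $\bd^\star$, and let $\pen$ be a nonnegative function. We take
\[
\hd=(\widehat\bb,\widehat\bg)\in\mathrm{Argmax}_{\bd\in\Theta}\ \big\{L(\bd)-\pen(k(\bd))\big\}.
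\]
The proofs only use that $\hd\in\Theta$ and that the criterion is at least as large at $\hd$ as at $\bd^\star$. Penalties of the form of $H$ come from \citet{bm}.

\subsubsection{Correction of $\widehat\bg$}\label{sec:correction}

Let $m=2q$, let $\cA$ be the set of positive multiples of $m$ smaller than $n$, and let $\cA'=\{a\in\cA:a+m\leq n\}$. For $a\in\cA$, set
\[
I_a=\one\{Y_{a-q+1}=\dots=Y_a=0\}.
\]
If $I_a=1$, the last $q$ residuals at time $a$ equal $-1$ \emph{for every value of} $\bd$, so the recursion restarts. For $q=1$, this atom underlies the ergodicity proof of \citet{dds03}.

For $a\in\cA'$, let $\chi_a$ be the vector of the $2m$ indicators
\[
\chi_{a;i,j}=\one\{Y_{a+1}=i,\ Y_{a+l}=0\text{ for }2\leq l\leq j\},\qquad i\in\{0,1\},\ 1\leq j\leq m.
\]
Let $\pi_a(\bd)$ be its mean given $I_a=1$ when the parameter is $\bd$. It is computed in \eqref{eq:pi} below. Define $\Phi=(\Phi_1,\dots,\Phi_q)'$ by
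\begin{equation}\label{eq:Phi}
\Phi_j(\pi)=\log\Big(\frac1{\pi_{0,1}}\Big)\,\log\frac{\log(\pi_{1,j}/\pi_{1,j+1})}{\log(\pi_{0,j}/\pi_{0,j+1})},
\end{equation}
and let $G_a(\bd)$ be the Jacobian matrix of $\Phi$ at $\pi_a(\bd)$. With $\nu=\sum_{a\in\cA'}I_a$, the corrected estimator is
\[
\widetilde\bg=\widehat\bg+\frac1\nu\sum_{a\in\cA'}I_a\,G_a(\hd)\big(\chi_a-\pi_a(\hd)\big),
\]
and $\widetilde\bg=\widehat\bg$ if $\nu=0$. This is a one-step correction along a Neyman orthogonal moment, see \citet{dml} for the general principle. Here orthogonality holds separately for each $a$, which is why no condition on the design is needed. To normalize $\widetilde\bg$, we use
\[
\Sigma(\bd)=\sum_{a\in\cA'}I_a\Sigma_a(\bd),\qquad
\Sigma_a(\bd)=G_a(\bd)\,\mathrm{Cov}_{\bd}(\chi_a\,|\,I_a=1)\,G_a(\bd)'.
\]

\subsection{Consistency results}

\begin{theo}\label{th:main}
There are constants $\kappa$ and $C$, depending only on $B$ and $q$, such that the following holds for all $n\geq1$, $p\geq0$, all covariates, all $\bd^\star\in\Theta\subset\cD$ and all $\xi>0$. Let $s=k(\bd^\star)$.
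\begin{enumerate}
\item[(a)] If $\pen(k)\geq\kappa H(k)$ for $s\leq k\leq p+1$, then, with probability at least $1-e^{-\xi}$,
\[
n\,d^2(\hd)+H(k(\hd))\leq C\big(\pen(s)+\xi\big).
\]
In particular, the choice $\pen=\kappa H$, which does not involve $s$, gives
\[
d^2(\hd)\leq C\,\frac{s\log(eN/s)+\xi}{n}.
\]
\item[(b)] If $\pen=0$ and $\Theta\subset\cD_k$, then $n\,d^2(\hd)\leq C(H(k)+\xi)$ with probability at least $1-e^{-\xi}$.
\item[(c)] Suppose that the data are generated from initial residuals $(E^\star_{1-q},\dots,E^\star_0)$ with any given distribution, while $L$ is still computed from null ones. Then (a) and (b) hold with $\xi+D_0$ in place of $\xi$ in the upper bounds, where $D_0\geq0$ is bounded in probability, uniformly in $n$, $p$, the covariates and $\bd^\star$.
\end{enumerate}
\end{theo}

Take $p=0$, $q=1$ and $\Theta=\{\beta_0^\star\}\times\Gamma$ with $\Gamma$ compact. Then (b) and (c) give Theorem~1 of \citet{glos} with the rate $\sqrt{\log n/n}$, without assuming stationarity or $0\notin\Gamma$. With $\Theta=\cD$, (b) shows that the unpenalized estimator is consistent whenever $p=o(n)$.

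\begin{theo}\label{th:lower}
For all $n\geq1$ and $2\leq s\leq p+1$, there are covariates with values in $\{-1,0,1\}$ such that every estimator $\check\bd$ satisfies
\[
\sup_{\bd^\star\in\cD_s}\E\big[d^2(\check\bd)\big]\geq\frac1{256}\min\Big(1,\frac sn\log\frac{e(p+1)}s\Big).
\]
\end{theo}

This bound is of a classical type, see \citet{ag}, and we prove it in order to cover the whole range of $s$ within $\cD$. It shows that, in the worst case over designs, the rate of Theorem~\ref{th:main} is optimal when $p\geq n$. Moreover, $H(s)=o(n)$ is equivalent to $s\log(e(p+1)/s)=o(n)$. For every $p$, this condition is therefore necessary and sufficient for the worst case risk to tend to zero.

To recover the support, a condition on the design is unavoidable. Let $\phi$ be the minimum of $n^{-1}\sum_{t\leq n}(u'x_t)^2$ over Euclidean unit vectors $u$ with at most $5s$ non null coordinates, where $s=k(\bd^\star)$.

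\begin{theo}\label{th:support}
Let $\pen(k)=\lambda k$ with $\lambda\geq\kappa\log(eN/s)$. There is a constant $C$ such that, if $\phi\,(\beta_i^\star)^2\geq C\lambda/n$ for all $i\in S(\bd^\star)$, then, with probability at least $1-e^{-H(s)}$,
\[
\#\big(S(\hd)\,\triangle\,S(\bd^\star)\big)\leq 2\kappa H(s)/\lambda .
\]
\end{theo}

On this event, the number of selection errors is $o(s)$ if $\lambda/\log(eN/s)\to\infty$, and the support is recovered exactly if $\lambda>2\kappa H(s)$. The next result needs no assumption on $\phi$ or on the size of the non null coefficients.

\begin{theo}\label{th:gamma}
Under the assumptions of Theorem~\ref{th:main}(a), for all $\xi\geq1$, with probability at least $1-e^{-\xi}$,
\[
\|\widetilde\bg-\bg^\star\|_2\leq C\Big(\sqrt{\frac\xi n}+\frac{\pen(s)}n\Big).
\]
Along any sequence of models with $B$ and $q$ fixed, $n\to\infty$ and $\pen(s)=o(\sqrt n)$, the vector $\nu\,\Sigma(\hd)^{-1/2}(\widetilde\bg-\bg^\star)$ converges in distribution to a standard Gaussian vector of $\mathbb R^q$.
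\end{theo}

These results have limits. They do not cover $q=\infty$, and they concern the maximizer $\hd$ rather than an algorithm for computing it. We do not claim that $\widetilde\bg$ is efficient. The constants are very large, and Section~\ref{sec:constants} shows that this cannot be avoided in Theorem~\ref{th:main}.

Theorems~\ref{th:main} and~\ref{th:support} follow from three propositions. To state them, we call \emph{excursion from} $a\in\cA$ a word of counts $y=(y_{a+1},\dots,y_{a+\ell})$ stopped at the first time $a+\ell\in\cA$, $\ell>0$, at which its last $q$ letters are zero, or at time $n$ if there is no such time. Let $P_{a,\bd}$ be the distribution of the excursion produced by the model with parameter $\bd$, started at time $a$ with its last $q$ residuals equal to $-1$. Let
\[
h_a^2(\bd)=1-\sum_y\sqrt{P_{a,\bd}(y)P_{a,\bd^\star}(y)}
\]
be the squared Hellinger distance.

\begin{prop}\label{prop1}
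For $1\leq k\leq p+1$ and $\xi>0$, with probability at least $1-e^{-\xi}$,
\[
L(\bd)-L(\bd^\star)\leq-2\sum_{a\in\cA}I_ah_a^2(\bd)+C(H(k)+\xi)\quad\text{for all }\bd\in\cD_k.
\]
\end{prop}

\begin{prop}\label{prop2}
For $1\leq k\leq p+1$ and $\xi>0$, with probability at least $1-e^{-\xi}$,
\[
\sum_{a\in\cA}I_ah_a^2(\bd)\geq c\,n\,d^2(\bd)-C(H(k)+\xi)\quad\text{for all }\bd\in\cD_k.
\]
\end{prop}

\begin{prop}\label{prop3}
There are $c_0,C_0>0$, depending only on $B$ and $q$, such that for $\xi>0$, with probability at least $1-e^{-\xi}$,
\[
L(\bd)-L(\bd^\star)\leq-c_0\,n\,d^2(\bd)+C_0\big(H(k(\bd))+\xi\big)\quad\text{for all }\bd\in\cD.
\]
\end{prop}

The main difficulty lies in Proposition~\ref{prop1}. On an excursion of length and deviance of order $K$, the counts, and hence the Lipschitz constant of the likelihood, can be doubly exponential in $K$. A grid adapted to this constant is far too large. We show instead that the relevant part of the likelihood is locally close to a polynomial whose degree is only exponential in $K$, and we count sign patterns with the theorem of \citet{warren}. Combining Taylor approximation with algebraic bounds is in the spirit of \citet{yomdin}. The resulting net depends on the data. We handle this with a large ghost sample, a device of \citet{devroye} also used by \citet{catoni}.

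\section{Two examples}\label{sec:examples}

\subsection{Counts without moments}

Let $p=0$, $q=2$, $\beta_0^\star=0$ and $\bg^\star=(-1,1)'$. If $(Y_1,Y_2,Y_3)=(i,1,0)$ with $i\geq1$, then
\[
W_2^\star=1-i,\qquad W_3^\star=i-e^{i-1}\leq0,\qquad W_4^\star=e^{i-1}.
\]
This event has probability at least $e^{-i-2}/i!$, and on it $Y_4$ has conditional mean $\exp(e^{i-1})$. Hence $\E[Y_4^r]=\infty$ for every $r>0$. Our results apply to this model with $B=2$.

\subsection{Size of the constants}\label{sec:constants}

Until small counts are observed, an unstable recursion can fit the data better than the true one.

\begin{prop}\label{prop4}
Let $p=0$, $q=1$, $\bd^\star=(B-1,0)$, $\Theta=\cD=[-B,B]^2$ and $\pen=0$. There is an absolute constant $c_1>0$ such that, for $n=\lfloor\exp(c_1e^B)\rfloor$, we have $\PP(|\widehat\gamma_1|>1)\to1$ as $B\to\infty$.
\end{prop}

The constant $C$ in Theorem~\ref{th:main} must therefore grow at least doubly exponentially with $B$.

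\section{Proofs}\label{sec:proofs}

\subsection{Preliminary computations}

\subsubsection{Nets}

The set $\cD_k$ is a union of $\binom p{k-1}\leq e^{H(k)}$ balls of radius $B$ for $|\cdot|$, each lying in a coordinate subspace of dimension $k+q$. Let $0<\rho\leq1$. By the usual volume argument, $\cD_k$ is a union of at most
\begin{equation}\label{eq:cells}
e^{H(k)}(5B/\rho)^{k+q}
\end{equation}
\emph{cells} of diameter at most $\rho$, each lying in such a subspace. For $k\leq n$, the choice $\rho=k/n$ gives a deterministic $(k/n)$-net $\mathcal M_k\subset\cD_k$ with $\log\#\mathcal M_k\leq CH(k)$.

\subsubsection{Deviance}

For a count $y$, let $\dev(y,w)=e^w-yw+y\log y-y$, with $0\log0=0$. This is nonnegative for real $w$, and $L(\bd)+\sum_t\dev(Y_t,W_t(\bd))$ does not depend on $\bd$. For $y\geq1$,
\[
\dev(y,w)=y\,\psi(ye^{-w}),\qquad \psi(r)=1/r-1+\log r\geq0 .
\]
Since $\psi(r)\geq\log r-1$, we get, for all counts $y$ and real $w$,
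\begin{equation}\label{eq:R}
ye^{-w}\leq e^{1+\dev(y,w)}.
\end{equation}
If $Y\sim\mathcal P(e^w)$, the two Chernoff bounds give $\PP(\dev(Y,w)>x)\leq2e^{-x}$. Integrating,
\begin{equation}\label{eq:mgf}
\E\big[e^{\dev(Y,w)/2}\big]\leq3 .
\end{equation}

For an excursion $y$ from $a$, of length $\ell$, we still write $W_t(\bd)$ for the recursion driven by $y$ and started from residuals equal to $-1$. Set
\[
D_a(\bd,y)=\sum_{t=a+1}^{a+\ell}\dev(y_t,W_t(\bd)),\qquad T_a(y)=\ell+D_a(\bd^\star,y).
\]
Then
\begin{equation}\label{eq:ratio}
P_{a,\bd}(y)/P_{a,\bd^\star}(y)=\exp\big(D_a(\bd^\star,y)-D_a(\bd,y)\big).
\end{equation}
Let $\tau$ be the first $a\in\cA$ with $I_a=1$, or $\tau=n$ if there is none, and put $D_0=\sum_{t=1}^\tau\dev(Y_t,W_t(\bd^\star))$.

\subsubsection{Computation and inversion of $\pi_a$}\label{sec:pi}

For $a\in\cA'$, let
\[
\vartheta_a(\bd)=(\bb'x_{a+1},\dots,\bb'x_{a+m},\bg),\qquad d_a(\bd)=\|\vartheta_a(\bd)-\vartheta_a(\bd^\star)\|_2 .
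\]
The windows $\{a+1,\dots,a+m\}$ are disjoint and miss at most $2m$ times. Hence, for $\bd\in\cD$,
\begin{equation}\label{eq:sum}
n\,d^2(\bd)/m-C\leq\sum_{a\in\cA'}d_a^2(\bd)\leq n\,d^2(\bd).
\end{equation}
Put $v_j=\bb'x_{a+j}-\sum_{l=1}^q\gamma_l$ and, for $j\geq2$, $w_j=v_j+\gamma_{j-1}e^{-v_1}$, where $\gamma_l=0$ for $l>q$. After a restart at $a$, we have $W_{a+j}(\bd)=v_j$ if the $j-1$ counts in between are zero, and $W_{a+j}(\bd)=w_j$ if they are $1,0,\dots,0$. Thus $\pi_a(\bd)=\pi(\vartheta_a(\bd))$, where the smooth map $\pi$ is given by
\begin{equation}\label{eq:pi}
\pi_{0,j}=\exp\Big(-\sum_{l=1}^je^{v_l}\Big),\qquad
\pi_{1,j}=\exp\Big(v_1-e^{v_1}-\sum_{l=2}^je^{w_l}\Big).
\end{equation}
It takes its values in the open convex set
\[
O=\{1>\pi_{0,1}>\dots>\pi_{0,m}>0,\ \ \pi_{1,1}>\dots>\pi_{1,m}>0\}.
\]
With $\pi_{0,0}=1$, we have $v_j=\log\log(\pi_{0,j-1}/\pi_{0,j})$ and $w_j=\log\log(\pi_{1,j-1}/\pi_{1,j})$. Since $\gamma_j=e^{v_1}(w_{j+1}-v_{j+1})$, the map \eqref{eq:Phi} satisfies
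\begin{equation}\label{eq:inverse}
\Phi(\pi_a(\bd))=\bg .
\end{equation}
We then recover $\bb'x_{a+j}=v_j+\sum_l\gamma_l$, so $\pi$ has a smooth left inverse on $O$. The convex hull of $\pi([-B,B]^{m+q})$ is a compact subset of $O$. On it, this inverse, and in particular $\Phi$, has first and second derivatives bounded by $C$.

Finally, each coordinate of $\pi_a(\bd)$ is the probability of an event under $P_{a,\bd}$, and the total variation distance between $P_{a,\bd}$ and $P_{a,\bd^\star}$ is at most $\sqrt2\,h_a(\bd)$. Therefore
\begin{equation}\label{eq:hell}
d_a(\bd)\leq C\|\pi_a(\bd)-\pi_a(\bd^\star)\|_2\leq Ch_a(\bd),\qquad a\in\cA',\ \bd\in\cD .
\end{equation}

\subsection{Proofs of Propositions \ref{prop1}, \ref{prop2} and \ref{prop3}}

\subsubsection{Proof of Proposition \ref{prop1}}

We need three lemmas.

\begin{lemma}\label{lem:restart}
There are $\varepsilon,\theta\in(0,1]$, depending only on $B$ and $q$, such that for all $a\in\cA$,
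\[
\PP(I_a=1\,|\,\cF_{a-m})\geq\varepsilon\qquad\text{and}\qquad \sum_yP_{a,\bd^\star}(y)e^{\theta T_a(y)}\leq2,
\]
and such that $\E[e^{\theta D_0}]\leq2$.
\end{lemma}

\begin{proof}
The variable $1+E_t^\star$ is nonnegative and has conditional mean $1$. By Markov's inequality, $\sum_{t=a-2q+1}^{a-q}(1+E_t^\star)\leq2q$ with probability at least $1/2$ given $\cF_{a-m}$. On this event, these $q$ residuals are at most $2q$ in absolute value. As long as the following counts are zero, we then have $W_t^\star\leq B+2qB$. The first claim follows with $\varepsilon=\frac12\exp(-qe^{B+2qB})$.

The length $\ell$ of an excursion thus satisfies $\PP(\ell>jm)\leq(1-\varepsilon)^j$. Let $D$ be its deviance at $\bd^\star$. By \eqref{eq:mgf} and optional stopping, $\E[3^{-\ell}e^{D/2}]\leq1$. Hence
\[
\PP(D>x)\leq\PP(\ell>x/4)+3^{x/4}e^{-x/2}\leq Ce^{-cx}.
\]
So $\ell+D$ has an exponential tail, uniformly in $a$, which gives the second claim for $\theta$ small enough. The same argument applies to $(\tau,D_0)$.
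\end{proof}

In the next two lemmas, $K\geq1$ and $\rho=(5Be^{4q})^{-K}$.

\begin{lemma}\label{lem:poly}
Let $y$ be an excursion from $a$ of length $\ell\leq K$, and let $\bd_0\in\cD$ satisfy $D_a(\bd_0,y)\leq3K$. There is a real polynomial $Q$ of degree at most $e^{CK}$ such that $|D_a(\bd,y)-Q(\bd)|\leq e^{-K}$ whenever $|\bd-\bd_0|\leq\rho$.
\end{lemma}

\begin{proof}
Let $R_t=y_te^{-W_t(\bd_0)}$ for $t>a$ and $R_t=0$ for $t\leq a$. Let $\bar R_t=\max(1,R_{t-1},\dots,R_{t-q})$. By \eqref{eq:R},
\begin{equation}\label{eq:prod}
\prod_{t=a+1}^{a+\ell}\max(1,R_t)\leq e^{4K},\qquad\text{hence}\qquad\prod_{t=a+1}^{a+\ell}\bar R_t\leq e^{4qK}.
\end{equation}
Fix a real vector $u$ with $|u|\leq\rho$ and a complex number $z$ of modulus at most $2$. Put $r_a=0$ and
\[
r_t=\max_{a<i\leq t}|W_i(\bd_0+zu)-W_i(\bd_0)| .
\]
Suppose that $r_{t-1}\leq1$. When $\bd_0$ is replaced by $\bd_0+zu$, the linear predictor moves by at most $2\rho$. The vector $\bg$ moves by at most $2\rho$ in $\ell_1$ norm, so its new norm is at most $2B$. The residual $R_{t-j}-1$ has modulus at most $\bar R_t$, and it moves by at most $2\bar R_tr_{t-1}$ because $|e^\zeta-1|\leq2|\zeta|$ for $|\zeta|\leq1$. Therefore
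\[
|W_t(\bd_0+zu)-W_t(\bd_0)|\leq2\rho+2\rho\bar R_t+4B\bar R_tr_{t-1}\leq4B\bar R_t(\rho+r_{t-1}),
\]
so that $\rho+r_t\leq5B\bar R_t(\rho+r_{t-1})$. By induction and \eqref{eq:prod}, $\rho+r_t\leq\rho(5B)^Ke^{4qK}=1$ for all $t\leq a+\ell$.

The function $F(z)=D_a(\bd_0+zu,y)$ is entire. By \eqref{eq:prod}, $R_t\leq e^{4K}$ and $W_t(\bd_0)\leq2Be^{4K}$. Since $y_t=R_te^{W_t(\bd_0)}$, we obtain, for $|z|\leq2$,
\[
|F(z)-F(0)|\leq\sum_{t=a+1}^{a+\ell}\big(2e^{W_t(\bd_0)}+y_t\big)\leq K(2+e^{4K})\exp(2Be^{4K})=:A .
\]
By Cauchy's inequalities, the Taylor polynomial of $F$ of degree $\Delta$ at $0$ approximates $F(1)$ within $A2^{-\Delta}$. Take $\Delta=\lceil\log_2(Ae^K)\rceil$, which is at most $e^{CK}$ and does not depend on $u$. The Taylor polynomial $Q$ of degree $\Delta$ of $D_a(\cdot,y)$ at $\bd_0$ then has the required property.
\end{proof}

We use Warren's theorem in the following form \citep{warren,gj}: if $r\geq v$, then $r$ real polynomials of degree at most $\Delta\geq1$ in $v$ variables take at most $(8e\Delta r/v)^v$ sign vectors in $\{-1,0,1\}^r$. Write $\bar D_a=\min(D_a,3K)$.

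\begin{lemma}\label{lem:net}
Let $\mathcal W$ be a set of at most $r$ pairs $(a,y)$, where $y$ is an excursion from $a$ of length at most $K$. There is a set $\mathcal N\subset\cD_k$ with
\[
\log\#\mathcal N\leq H(k)+Ck\big(K+\log(1+r/k)\big)
\]
and the following property: for every $\bd\in\cD_k$, some $\bd_1\in\mathcal N$ satisfies $|\bar D_a(\bd,y)-\bar D_a(\bd_1,y)|\leq3e^{-K}$ for all $(a,y)\in\mathcal W$.
\end{lemma}

\begin{proof}
Fix one of the cells of diameter at most $\rho$ counted in \eqref{eq:cells}, and let $(a,y)\in\mathcal W$. If $D_a(\cdot,y)>3K$ on the whole cell, set $Q_{a,y}=3K$. Otherwise, let $Q_{a,y}$ be given by Lemma~\ref{lem:poly} at a point of the cell where $D_a(\cdot,y)\leq3K$. In both cases, $|\bar D_a(\cdot,y)-\Pi\circ Q_{a,y}|\leq e^{-K}$ on the cell, where $\Pi$ is the projection onto $[0,3K]$.

Split the cell according to the signs of the polynomials
\[
Q_{a,y}-je^{-K},\qquad (a,y)\in\mathcal W,\quad 0\leq j\leq\lceil3Ke^K\rceil .
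\]
On each piece, $\Pi\circ Q_{a,y}$ varies by at most $e^{-K}$, so $\bar D_a(\cdot,y)$ varies by at most $3e^{-K}$. There are at most $re^{CK}$ polynomials, of degree at most $e^{CK}$, and the cell lies in a subspace of dimension $k+q$. By Warren's theorem, after adding constant polynomials if there are fewer than $k+q$, the number of pieces is at most $(e^{CK}(1+r/k))^{k+q}$. Choose one point in each nonempty piece of each cell, and use \eqref{eq:cells}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
\emph{Step 1: independent excursions.} Let $\omega_0$ be distributed as $(Y_1,\dots,Y_\tau)$ and, for each $a\in\cA$, let $\omega_a$ have distribution $P_{a,\bd^\star}$. Take all these words independent. Start from $\omega_0$ and, whenever the current word ends at a time $a<n$, append $\omega_a$. By the restart property, the result has the distribution of $(Y_1,\dots,Y_n)$, so we may assume that the data are built in this way.

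Then $I_a$ indicates whether $\omega_a$ is used, and it is a function of $\omega_0$ and of the $\omega_b$ with $b<a$. As deviances are nonnegative,
\begin{equation}\label{eq:decomp}
L(\bd)-L(\bd^\star)\leq D_0+\sum_{a\in\cA}I_a\big(D_a(\bd^\star,\omega_a)-D_a(\bd,\omega_a)\big).
\end{equation}
The right-hand side is at most $D_0+\sum_aT_a(\omega_a)$, whose exponential moment of order $\theta$ is at most $2^{n+1}$. Since $h_a^2\leq1$, Markov's inequality proves the proposition when $k>n$, because then $H(k)>n$.

\emph{Step 2: truncation.} Let now $k\leq n$, and set
\[
K=\frac2\theta\log\frac{en}k,\qquad M=\lceil e^{2K}\rceil,\qquad X=\sum_{a\in\cA}T_a(\omega_a)\one\{T_a(\omega_a)>K\}.
\]
By the choice of $K$, Lemma~\ref{lem:restart} and independence,
\begin{equation}\label{eq:bad}
e^{-K}\leq\frac kn,\qquad \PP(T_a(\omega_a)>K)\leq\frac kn,\qquad \E[e^{\theta X/2}]\leq(1+2e^{-\theta K/2})^n\leq e^k .
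\end{equation}
Define
\[
\varphi_a(\bd,y)=\begin{cases}\exp\big(\frac12(D_a(\bd^\star,y)-\bar D_a(\bd,y))\big)&\text{if }T_a(y)\leq K,\\ 1&\text{otherwise.}\end{cases}
\]
Then $e^{-3K/2}\leq\varphi_a\leq e^{K/2}$, and \eqref{eq:decomp} gives
\begin{equation}\label{eq:trunc}
L(\bd)-L(\bd^\star)\leq D_0+X+2\sum_{a\in\cA}I_a\log\varphi_a(\bd,\omega_a).
\end{equation}
If $T_a(y)\leq K$, then \eqref{eq:ratio} shows that $\varphi_a(\bd,y)\leq(P_{a,\bd}(y)/P_{a,\bd^\star}(y))^{1/2}+e^{-K}$. With \eqref{eq:bad}, this yields
\begin{equation}\label{eq:mean}
\E[\varphi_a(\bd,\omega_a)]\leq1-h_a^2(\bd)+2k/n .
\end{equation}

\emph{Step 3: ghost sample.} We generate $\omega_a$ as $\omega_a^{J_a}$, where $\omega_a^1,\dots,\omega_a^M$ have distribution $P_{a,\bd^\star}$ and $J_a$ is uniform on $\{1,\dots,M\}$. All these variables and $\omega_0$ are independent. The probability space is countable, so no measurability question arises. Let
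\[
\bar\varphi_a(\bd)=\frac1M\sum_{i=1}^M\varphi_a(\bd,\omega_a^i),\qquad
U(\bd)=\prod_{a\in\cA}\Big(\frac{\varphi_a(\bd,\omega_a)}{\bar\varphi_a(\bd)}\Big)^{I_a}.
\]
Let $\mathcal G$ be generated by $\omega_0$ and all the $\omega_a^i$. Given $\mathcal G$, the variable $I_a$ depends only on the $J_b$ with $b<a$. Integrating over the $J_a$ in decreasing order of $a$ gives $\E[U(\bd)\,|\,\mathcal G]=1$ for every $\bd$.

Apply Lemma~\ref{lem:net} to the pairs $(a,\omega_a^i)$ such that $T_a(\omega_a^i)\leq K$, with $r=nM\leq ke^KM$. The net $\mathcal N$ is $\mathcal G$-measurable, and $\log\#\mathcal N\leq H(k)+CkK\leq CH(k)$. Replacing $\bd$ by its approximation in $\mathcal N$ changes each $\log\varphi_a(\bd,\omega_a^i)$ by at most $\frac32e^{-K}$. It therefore changes $\log U(\bd)$ by at most $3ne^{-K}\leq3k$. Consequently,
\begin{equation}\label{eq:supU}
\E\Big[\sup_{\bd\in\cD_k}U(\bd)\Big]\leq e^{3k}\,\E\Big[\sum_{\bd\in\mathcal N}U(\bd)\Big]=e^{3k}\,\E[\#\mathcal N]\leq e^{CH(k)} .
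\end{equation}

\emph{Step 4: removing the ghost sample.} Let $\mathcal H$ be generated by $\omega_0$ and the pairs $(J_a,\omega_a)$. Given $\mathcal H$, the words $\omega_a^i$ with $i\neq J_a$ still have distribution $P_{a,\bd^\star}$. By \eqref{eq:mean} and $e^{K/2}/M\leq k/n$,
\[
\E[\bar\varphi_a(\bd)\,|\,\mathcal H]\leq1-h_a^2(\bd)+3k/n .
\]
Jensen's inequality and $\log x\leq x-1$ give, for every $\bd$,
\[
\log\E[U(\bd)\,|\,\mathcal H]\geq\E[\log U(\bd)\,|\,\mathcal H]\geq\sum_{a\in\cA}I_a\big(\log\varphi_a(\bd,\omega_a)+h_a^2(\bd)\big)-3k .
\]
Let $V$ be the supremum of the last sum over $\cD_k$. Then $e^{V-3k}\leq\E[\sup_{\cD_k}U\,|\,\mathcal H]$, so $\E[e^V]\leq e^{CH(k)}$ by \eqref{eq:supU}. By \eqref{eq:trunc}, for all $\bd\in\cD_k$,
\[
L(\bd)-L(\bd^\star)+2\sum_{a\in\cA}I_ah_a^2(\bd)\leq D_0+X+2V .
\]
By Markov's inequality, each of $D_0$, $X$ and $V$ exceeds $C(H(k)+\xi)$ with probability at most $e^{-\xi}/3$.
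\end{proof}

\subsubsection{Proof of Proposition \ref{prop2}}

Since $d^2\leq8B^2$ on $\cD$, we may assume that $k\leq n$. For deterministic $z_a\in[0,1]$, Lemma~\ref{lem:restart} gives
\[
\E[e^{-I_az_a}\,|\,\cF_{a-m}]\leq1-\varepsilon(1-e^{-z_a})\leq e^{-\varepsilon z_a/2}.
\]
By successive conditioning and Markov's inequality,
\begin{equation}\label{eq:lowertail}
\PP\Big(\sum_{a\in\cA'}I_az_a\leq\frac\varepsilon2\sum_{a\in\cA'}z_a-x\Big)\leq e^{-x},\qquad x>0 .
\end{equation}
Apply this to each $\bd\in\mathcal M_k$, with $z_a=d_a^2(\bd)/(4(m+1)B^2)$ and $x=\xi+\log\#\mathcal M_k$. Each $d_a^2$ is $C$-Lipschitz on $\cD$ for $|\cdot|$, so passing from $\mathcal M_k$ to $\cD_k$ changes the sums by at most $Ck$. Thus, with probability at least $1-e^{-\xi}$,
\[
\sum_{a\in\cA'}I_ad_a^2(\bd)\geq\frac\varepsilon2\sum_{a\in\cA'}d_a^2(\bd)-C(H(k)+\xi)\quad\text{for all }\bd\in\cD_k .
\]
We conclude with \eqref{eq:hell} and \eqref{eq:sum}.\qed

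\subsubsection{Proof of Proposition \ref{prop3}}

Apply Propositions~\ref{prop1} and~\ref{prop2} for every $k$, with $\xi+k+1$ in place of $\xi$. Then use $k+1\leq2H(k)$ and $\sum_{k\geq1}2e^{-k-1}\leq1$.\qed

\subsection{Proofs of the theorems}

We take $\kappa=2C_0$ and write $\hat k=k(\hd)$.

\subsubsection{Proof of Theorem \ref{th:main}}

By definition, $L(\hd)-L(\bd^\star)\geq\pen(\hat k)-\pen(s)$. Assertion (b) is then immediate from Proposition~\ref{prop3}. On the event of that proposition, we also have
\[
c_0\,n\,d^2(\hd)+C_0H(\hat k)\leq\big(\kappa H(\hat k)-\pen(\hat k)\big)+\pen(s)+C_0\xi .
\]
Under the assumption of (a), the term in parentheses is nonpositive if $\hat k\geq s$, and is at most $\kappa H(s)\leq\pen(s)$ otherwise. This proves (a).

For (c), include the initial residuals in $\cF_0$. The first claim of Lemma~\ref{lem:restart} does not depend on their values. The distributions of the excursions are unchanged, and $W_t(\bd^\star)=W_t^\star$ for $t>\tau$. Thus the only step which uses null initial values is the bound on $\E[e^{\theta D_0}]$, and keeping $D_0$ in the inequalities gives the stated bounds.

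It remains to bound $D_0$. We have $\PP(\tau>jm)\leq(1-\varepsilon)^j$. For fixed $j$, induction on $t\leq jm$ shows that $W_t^\star$, $Y_t$ and $W_t(\bd^\star)$ are bounded in probability, with bounds depending only on $B$, $q$, $j$ and the initial distribution. Hence $D_0$ is uniformly bounded in probability.\qed

\subsubsection{Proof of Theorem \ref{th:lower}}

We use Assouad's method, see \citet{tsybakov}. Let
\[
r=\min(s-1,n),\qquad j=\min\big(\lfloor n/r\rfloor,1+\lfloor\log_2(p/r)\rfloor\big),\qquad l=\lfloor n/(rj)\rfloor,\qquad\alpha=\frac1{4\sqrt l}.
\]
Take $r$ groups of $j$ time intervals of length $l$, all disjoint. To each group assign $2^{j-1}\leq p/r$ covariates which vanish outside the group, are constant and equal to $\pm1$ on each of its intervals, and realize all sign patterns up to a global sign. The remaining covariates are zero. With $\bg^\star=0$, $\beta_0^\star=0$ and one active covariate per group, we obtain within $\cD_s$ every choice of a value $\pm\alpha$ for the linear predictor on each of the $rj$ intervals.

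Changing one sign gives a Kullback--Leibler divergence of at most $2le^\alpha\alpha^2<1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. If the signs are drawn uniformly, any estimator of a given sign is thus wrong with probability at least $1/4$. Estimate it by the sign of the average of $\check\bb'x_t$ over the interval. Each error contributes at least $l\alpha^2=1/16$ to $n\,d^2(\check\bd)$, so the maximal risk is at least $rj/(64n)$.

If $j=\lfloor n/r\rfloor$, then $rj\geq n/2$. Otherwise $r=s-1\geq s/2$ and $j\geq\max(1,\log(p/r))\geq\frac12\log(e(p+1)/s)$. The result follows in both cases.\qed

\subsubsection{Proof of Theorem \ref{th:support}}

Let $f_+$ and $f_-$ be the numbers of false positives and false negatives. Then $\hat k-s=f_+-f_-$ and $H(\hat k)\leq H(s)+f_+\log(eN/s)$. Since $C_0\log(eN/s)\leq\lambda/2$, Proposition~\ref{prop3} with $\xi=H(s)$ gives
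\[
c_0\,n\,d^2(\hd)+\frac\lambda2f_+\leq\lambda f_-+\kappa H(s).
\]
The right-hand side is at most $2\lambda s$. Hence $f_+\leq4s$, and $\widehat\bb-\bb^\star$ has at most $5s$ non null coordinates. If the assumption holds with $C=3/(2c_0)$, the definition of $\phi$ yields $c_0\,n\,d^2(\hd)\geq\frac32\lambda f_-$. Therefore $\frac\lambda2(f_++f_-)\leq\kappa H(s)$.\qed

\subsubsection{Proof of Theorem \ref{th:gamma}}

All sums are over $a\in\cA'$. The quantities $\pi_a$, $G_a$ and $\Sigma_a$ are fixed smooth functions of $\vartheta_a(\bd)\in[-B,B]^{m+q}$, so they are bounded and Lipschitz in $\vartheta_a(\bd)$. Let
\[
\Psi(\bd)=\sum_aI_aG_a(\bd)\big(\chi_a-\pi_a(\bd^\star)\big).
\]
By \eqref{eq:inverse} and a second order expansion of $\Phi$ at $\pi_a(\hd)$,
\[
\big\|\widehat\bg+G_a(\hd)\big(\pi_a(\bd^\star)-\pi_a(\hd)\big)-\bg^\star\big\|_2\leq Cd_a^2(\hd).
\]
Multiplying by $I_a$, summing and using \eqref{eq:sum}, we get
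\begin{equation}\label{eq:taylor}
\|\nu(\widetilde\bg-\bg^\star)-\Psi(\hd)\|_2\leq C\,n\,d^2(\hd).
\end{equation}

For fixed $\bd$, the term of index $a$ in $\Psi(\bd)-\Psi(\bd^\star)$ is $\cF_{a+m}$-measurable, is centered given $\cF_a$, and has norm at most $Cd_a(\bd)$. By the Azuma--Hoeffding inequality and \eqref{eq:sum}, with probability at least $1-2qe^{-x}$,
\[
\|\Psi(\bd)-\Psi(\bd^\star)\|_2\leq C\sqrt{x\,n\,d^2(\bd)}\leq C\big(n\,d^2(\bd)+x\big).
\]
Take a union bound over $k\leq\min(n,p+1)$ and $\bd\in\mathcal M_k$, with $x=CH(k)+\xi$. Since $\Psi$ and $n\,d^2$ are $Cn$-Lipschitz for $|\cdot|$, we obtain, with probability at least $1-e^{-\xi}/4$,
\[
\|\Psi(\bd)-\Psi(\bd^\star)\|_2\leq C\big(n\,d^2(\bd)+H(k(\bd))+\xi\big)\quad\text{for all }\bd\in\cD .
\]
The case $k(\bd)>n$ is covered because $\|\Psi\|_2\leq Cn$. Together with \eqref{eq:taylor} and Theorem~\ref{th:main}(a), this shows that for $\xi\geq1$, with probability at least $1-e^{-\xi}/2$,
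\begin{equation}\label{eq:linear}
\|\nu(\widetilde\bg-\bg^\star)-\Psi(\bd^\star)\|_2\leq C(\pen(s)+\xi).
\end{equation}

We always have $\|\widetilde\bg-\bg^\star\|_2\leq C$, so for the first assertion we may assume that $1\leq\xi\leq cn$ with $c$ small. Then \eqref{eq:lowertail} with $z_a=1$ gives $\nu\geq\varepsilon n/(4m)$, and the Azuma--Hoeffding inequality gives $\|\Psi(\bd^\star)\|_2\leq C\sqrt{n\xi}$, each with probability at least $1-e^{-\xi}/4$. With \eqref{eq:linear}, this proves the first assertion.

We turn to the limit. Every word of length $m$ has positive probability, and the coordinates of $\chi_a$ and the constant $1$ are linearly independent functions of the word. So the conditional covariance of $\chi_a$ is positive definite. Differentiating \eqref{eq:inverse} in $\bg$ shows that $G_a$ has rank $q$. By compactness, the eigenvalues of $\Sigma_a(\bd)$ lie in $[c,C]$. By Lemma~\ref{lem:restart}, those of $\bar\Sigma=\E[\Sigma(\bd^\star)]$ lie in $[cn,Cn]$ for large $n$.

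The vectors $(E^\star_{a-q+1},\dots,E^\star_a)$, $a\in\cA$, form an inhomogeneous Markov chain. Each transition gives mass at least $\varepsilon$ to the state $(-1,\dots,-1)$, of which $I_a$ is the indicator. Doeblin's coupling gives $|\mathrm{Cov}(I_a,I_b)|\leq(1-\varepsilon)^{|a-b|/m}$. Hence $\Sigma(\bd^\star)=\bar\Sigma+O_P(\sqrt n)$. Moreover, by \eqref{eq:sum} and Theorem~\ref{th:main},
\[
\|\Sigma(\hd)-\Sigma(\bd^\star)\|\leq C\sum_ad_a(\hd)\leq Cn\sqrt{d^2(\hd)}=o_P(n).
\]

For a unit vector $u$, the variable $u'\bar\Sigma^{-1/2}\Psi(\bd^\star)$ is a sum of martingale differences bounded by $C/\sqrt n$, whose conditional variances add up to $u'\bar\Sigma^{-1/2}\Sigma(\bd^\star)\bar\Sigma^{-1/2}u=1+o_P(1)$. Such a sum is asymptotically standard Gaussian by the martingale central limit theorem \citep[Section 3.2]{hh}. The remainder in \eqref{eq:linear} is $o_P(\sqrt n)$, and $\Sigma(\hd)^{-1/2}\bar\Sigma^{1/2}$ tends in probability to the identity. The Cram\'er--Wold device and Slutsky's lemma complete the proof.\qed

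\subsection{Proof of Proposition \ref{prop4}}

In this proof $B\to\infty$, we assume $B\geq8$, and all implicit constants are absolute. The $Y_t$ are independent with distribution $\mathcal P(\mu)$, where $\mu=e^{B-1}$. Let $u_t=\log(Y_t/\mu)$. By the Chernoff bounds, the event $\mathcal E=\{\max_{t\leq n}|u_t|\leq1/4\}$ has probability tending to $1$ if $c_1$ is small enough. We work on $\mathcal E$, and note that $\E[u_t^2\one_{\mathcal E}]\leq2/\mu$.

For $b\in[-1,1]$, solve the recursion backwards by setting
\[
z_{n+1}=0,\qquad z_t=u_t-b-\log(1+z_{t+1}/B).
\]
By induction, $|z_t|\leq2$ and $|\log(1+z_{t+1}/B)|\leq|z_{t+1}|/4\leq1/2$. The value $z_1$ is continuous in $b$, positive at $b=-1$ and negative at $b=1$. Choose $b$ such that $z_1=0$. The parameter $\bd=(\log\mu+b,B)$ belongs to $\cD$ and satisfies
\[
W_t(\bd)=\log\mu+b+z_t,\qquad Y_te^{-W_t(\bd)}=1+z_{t+1}/B .
\]
Iterating $|z_t|\leq|u_t|+|b|+|z_{t+1}|/4$ in the inequality $|b|\leq|u_1|+|z_2|/4$ gives $|b|\leq\frac32\sum_t4^{1-t}|u_t|=O_P(\mu^{-1/2})$. It follows that
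\[
\|z\|_2\leq\tfrac43\big(\|u\|_2+\sqrt n\,|b|\big)=O_P\big(\sqrt{n/\mu}\big).
\]
Since $\psi(r)\leq(r-1)^2/r$, the total deviance at $\bd$ is $O_P(n/B^2)$. The total deviance at $\hd$ is no larger.

Hence, for all but a fraction $o_P(1)$ of the indices $t$, the deviances of $\hd$ at times $t-1$ and $t$ are both at most $1/B$. Write $\widehat R_t=Y_te^{-W_t(\hd)}$. For such $t$, both $\psi(\widehat R_{t-1})$ and $\psi(\widehat R_t)$ are at most $2/(B\mu)$. If $|\widehat\gamma_1|\leq1$, this gives
\[
\log Y_t-\widehat\beta_0=\log\widehat R_t+\widehat\gamma_1(\widehat R_{t-1}-1)=O\big((B\mu)^{-1/2}\big).
\]
A fraction $1-o_P(1)$ of the variables $\sqrt\mu\,u_t$ would then lie in one interval of length $O(B^{-1/2})$. But these variables are independent, identically distributed and asymptotically standard Gaussian, so their empirical distribution function converges uniformly in probability to the Gaussian one. Therefore $\PP(|\widehat\gamma_1|\leq1)\to0$.\qed

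\end{document}
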